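# Primal-Dual Path Following Takes $O(\sqrt{\min\{m,n-m\}}\;t)$ Iterations on Average over the Solvable Sign Patterns of a Nondegenerate Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We fix a nondegenerate linear program with $m$ equations and $n$ sign constraints, and average over all ways of directing the sign constraints that leave it solvable. We show that at every parameter $\mu$ of the central path the mean primal error is exactly $(n-m)\mu$ and the mean dual error is exactly $m\mu$. Let $r=\min\{m,n-m\}$. We deduce that the Mizuno–Todd–Ye predictor-corrector algorithm, started near the central path, reduces the duality gap from $2^t$ to $2^{-t}$ in $O(\sqrt r\,t)$ iterations on average. The constraint matrix is any matrix of full row rank, and the bound has no other dependence on $n$. The same bound holds for an algorithm that improves both objectives at every iteration. For suitable constants and a well-centered start, the wide-neighborhood algorithm takes $O(rt)$ iterations on average.

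**Keywords:** Linear programming, primal-dual interior-point methods, average-case analysis, sign-invariant model, monotonicity.

## 1 Introduction

The standard bounds for primal-dual interior-point algorithms grow with the number $n$ of inequalities. Reducing the duality gap from $2^t$ to $2^{-t}$ takes $O(\sqrt n\,t)$ iterations in a two-norm neighborhood of the central path and $O(nt)$ in a wide one. These bounds do not improve when one of the two feasible regions has small dimension. Indeed, redundant inequalities can make a central path in dimension $m$ pass near all $2^m$ vertices of a cube [DNT08].

Mizuno, Todd and Tunçel [MTT92] examined the primal and dual objective values separately. Their estimate of the second-order term shows that a long step is available near the central path if either value is changing slowly. They then asked how the two rates of change typically behave. Their answer, like the anticipated analysis in [MTY93], treats a single iteration and assumes that the scaled null space is uniformly random. It does not come from a distribution on linear programs. Our question is whether the typical rates can be found along the whole path, for an actual distribution on problems, and whether they lead to better iteration bounds.

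We use the sign-invariant model. The data are fixed and nondegenerate, and the directions of the inequalities are random, conditioned on the problem having an optimal solution. First we prove that the duality gap $n\mu$ on the central path splits, on average, into a primal error of exactly $(n-m)\mu$ and a dual error of exactly $m\mu$. Thus each side is charged the dimension of its own feasible region.

Next we turn this identity into bounds in which $n$ is replaced by $r=\min\{m,n-m\}$. Given a starting point in its usual neighborhood, the predictor-corrector algorithm of [MTY93] takes $O(\sqrt r\,t)$ iterations on average, without any modification. So does the monotone two-norm algorithm of [MTT92] when its centering parameter is chosen from $r$ instead of $n$. Finally, using an objective value as part of a potential function, we obtain the average bound $O(rt)$ for the wide-neighborhood algorithm. This last result needs a well-centered start, width at most $1/4$, and a constant centering parameter in $[9/10,1)$.

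The sign-invariant model is the classical setting for average bounds on simplex methods [Ha83, AM85, To86]. For interior-point methods, Dedieu, Malajovich and Shub [DMS05] bounded the average Euclidean total curvature of the central path in this model (see also [DSV12]). That bound does not count iterations. Average iteration bounds are known under Gaussian and rotation-symmetric models [AJPY99, HB02], where the matrix itself is random. Lee and Sidford [LS14] attain $O(\sqrt m\,t\log^{O(1)}n)$ iterations in the worst case by continually reweighting the barrier. Our bound is only an average, but it applies to the ordinary logarithmic barrier and has no logarithmic factors.

The proof of the identity uses an orthogonality relation between different regions of a hyperplane arrangement. For analytic centers, such relations are known from Varchenko's work on Bethe vectors [Va06, Va14]; see also Kummer and Vinzant [KV19]. We borrow this idea and give a direct proof of the version we need.

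## 2 Preliminaries

Consider the pair

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. Let $\mathcal F_0$ be the set of feasible pairs $(x,s)>0$, assumed nonempty in this section. If $\mathrm{opt}$ is the common optimal value, the *primal and dual errors* are

$$
G_P:=c^Tx-\mathrm{opt},\qquad G_D:=\mathrm{opt}-b^Ty .
$$

They are nonnegative and add up to $n\mu$, where $\mu:=x^Ts/n$.

Our notation follows [MTT92]. We write $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$. The vector of ones is $e$, the componentwise product is $\circ$, and $\|\cdot\|$ is the 2-norm. For $\beta\in(0,1)$ we use the neighborhoods

$$
\mathcal N_2(\beta):=\{(x,s)\in\mathcal F_0:\|Xs-\mu e\|\le\beta\mu\},\qquad
\mathcal N_\infty^-(\beta):=\{(x,s)\in\mathcal F_0: Xs\ge(1-\beta)\mu e\}.
$$

For $(x,s)\in\mathcal F_0$ put

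$$
D:=X^{1/2}S^{-1/2},\quad \bar A:=AD,\quad v_j:=\sqrt{x_js_j/\mu},\quad w_j:=1/v_j,\quad \eta:=\|v-w\|.
$$

Then $v^Tv=v^Tw=n$, and $\eta\le1$ on $\mathcal N_2(1/2)$. Let $Q:=\bar A^T(\bar A\bar A^T)^{-1}\bar A$. For any vector $a$, write $a_q:=Qa$ and $a_p:=a-Qa$. Since $Ds=D^{-1}x=\sqrt\mu\,v$,

$$
\sqrt\mu\,\|v_p\|=\min\{\|Ds'\|: s'\in c+\mathrm{range}\,A^T\},\qquad
\sqrt\mu\,\|v_q\|=\min\{\|D^{-1}x'\|: Ax'=b\}. \tag{1}
$$

The Newton direction with centering parameter $\gamma\in[0,1]$ solves $A\,dx=0$, $A^Tdy+ds=0$ and $S\,dx+X\,ds=\gamma\mu e-Xs$. It is given by

$$
dx=-\sqrt\mu\,Dp,\quad ds=-\sqrt\mu\,D^{-1}q,\qquad\text{where}\quad p:=v_p-\gamma w_p,\quad q:=v_q-\gamma w_q .
$$

A superscript $+$ marks quantities after a step of size $\alpha$. Direct calculation gives

$$
\mu^+=(1-\alpha+\alpha\gamma)\mu,\qquad X^+s^+-\mu^+e=(1-\alpha)(Xs-\mu e)+\alpha^2\mu\,p\circ q, \tag{2}
$$

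$$
G_P^+=G_P-\alpha\mu\,v^Tp,\qquad G_D^+=G_D-\alpha\mu\,v^Tq. \tag{3}
$$

The following step-size bound is standard.

**Lemma 2.1.** *Let $\mathcal N$ be $\mathcal N_2(\beta)$ or $\mathcal N_\infty^-(\beta)$, let $(x,s)\in\mathcal N$, and let $\gamma>0$. If $0\le\alpha\le1$ and $\alpha\|p\circ q\|\le\beta\gamma$, then $(x^+,s^+)\in\mathcal N$.*

**Proof:** By (2), the relevant deviation of $X^+s^+$ from $\mu^+e$ is at most $(1-\alpha)\beta\mu+\alpha\beta\gamma\mu=\beta\mu^+$. The same holds for all shorter steps, so no component vanishes along the step. □

Let $(\hat x(\mu),\hat y(\mu),\hat s(\mu))$ be the central path, defined by strict feasibility and $\hat X\hat s=\mu e$. It is smooth for $\mu>0$, and $v=w=e$ on it. Denote its errors by $g_P(\mu)$ and $g_D(\mu)$. Differentiating the defining equations gives

$$
\frac{d\ln\hat x_j}{d\ln\mu}=(e_p)_j,\qquad \frac{d\ln\hat s_j}{d\ln\mu}=(e_q)_j. \tag{4}
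$$

Hence

$$
g_P'(\mu)=\hat s^T\frac{d\hat x}{d\mu}=\|e_p\|^2,\qquad g_D'(\mu)=\hat x^T\frac{d\hat s}{d\mu}=\|e_q\|^2. \tag{5}
$$

Both errors are therefore nondecreasing in $\mu$. They tend to zero with $\mu$ because their sum is $n\mu$.

## 3 Typical values of the objectives

For $\sigma\in\{-1,1\}^n$ let $\Sigma=\mathrm{diag}(\sigma)$, and consider

$$
(P_\sigma)\quad \min\{c^Tx: Ax=b,\ \Sigma x\ge0\},\qquad (D_\sigma)\quad \max\{b^Ty: A^Ty+s=c,\ \Sigma s\ge 0\}.
$$

In the variables $\Sigma x$ and $\Sigma s$, this is a standard pair with data $(A\Sigma,b,\Sigma c)$. The notation of Section 2 and all algorithms will refer to that standard pair. We call $\sigma$ *solvable* if both problems are feasible.

A *basis* is a set $B$ of $m$ indices with $\det A_B\ne0$. It determines a solution $x^B$ of the primal equations that vanishes outside $B$, and a dual slack $s^B$ that vanishes on $B$. From now on we assume that the data are *nondegenerate*:

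$$
\text{for every basis } B,\text{ the vector } x^B+s^B \text{ has no zero component.} \tag{6}
$$

For every $A$ of rank $m$, this holds for all $(b,c)$ outside a finite union of hyperplanes. It implies $b\neq0$ and $c\notin\mathrm{range}\,A^T$, so $v_p$ and $v_q$ are nonzero by (1). The next lemma is a classical count.

**Lemma 3.1.** *The map $B\mapsto\mathrm{sign}(x^B+s^B)$ is a bijection from the bases to the solvable sign patterns. Each solvable pattern has strictly feasible primal and dual points.*

**Proof:** For $\sigma=\mathrm{sign}(x^B+s^B)$, the points $x^B$ and $s^B$ are feasible and complementary, hence optimal. Conversely, a solvable problem has a basis that is both primal and dual feasible, and by (6) this basis determines $\sigma$. If $B$ and $B'$ give the same $\sigma$, then $x^B$ and $s^{B'}$ are complementary. By (6), $B\subseteq B'$, so $B=B'$.

For strict feasibility, set $x_j=\delta\sigma_j$ for $j\notin B$ and $s_j=\delta\sigma_j$ for $j\in B$, and solve the equations for the other components. These keep their signs when $\delta>0$ is small. □

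We write $\mathbb E$ for the average over all solvable $\sigma$. Equivalently, we choose a basis uniformly at random and direct the inequalities so that it becomes optimal. Let $N$ be the number of bases and $\pi_j$ the fraction of them that contain $j$. Then $\sum_j\pi_j=m$.

Fix $\mu>0$. Let $\bar A_\sigma$ and $Q_\sigma$ be the matrices $\bar A$ and $Q$ at the central point with parameter $\mu$ for the pattern $\sigma$.

**Lemma 3.2.** *If $\sigma\ne\sigma'$ are solvable, then $\det(\bar A_\sigma\bar A_{\sigma'}^T)=0$.*

**Proof:** Write the two central points as $(x,y,s)$ and $(x',y',s')$ in the original signed variables. Both satisfy $Ax=b$, $A^Ty+s=c$ and $Xs=\mu e$. Moreover $\bar A_\sigma=AX/\sqrt\mu$ and $\bar A_{\sigma'}=AX'/\sqrt\mu$. Now

$$
\mu(x-x')=XX'(s'-s)=XX'A^T(y-y').
$$

Multiplying by $A$ gives $\bar A_\sigma\bar A_{\sigma'}^T(y-y')=0$. Since $s$ and $s'$ have different sign patterns, $y\ne y'$. □

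**Theorem 3.1.** *Suppose (6) holds. Then, on the central path and for every $\mu>0$:*

*(a) $\mathbb E\,Q_\sigma=\mathrm{diag}(\pi)$;*

*(b) $\mathbb E\|e_p\|^2=n-m$ and $\mathbb E\|e_q\|^2=m$;*

*(c) $\mathbb E\,g_P(\mu)=(n-m)\mu$ and $\mathbb E\,g_D(\mu)=m\mu$.*

**Proof:** For a solvable $\sigma$ and a basis $B$, define

$$
U_{\sigma B}:=\frac{\det(\bar A_\sigma)_B}{\sqrt{\det(\bar A_\sigma\bar A_\sigma^T)}} .
$$

Maximal minors of $\bar A_\sigma$ that do not correspond to bases vanish. So the Cauchy–Binet formula and Lemma 3.2 show that the rows of $U$ are orthonormal. By Lemma 3.1, $U$ is square. Hence its columns are orthonormal too.

Let $M$ be any $n\times n$ matrix. Two applications of Cauchy–Binet give

$$
\frac{\det(\bar A_\sigma M\bar A_\sigma^T)}{\det(\bar A_\sigma\bar A_\sigma^T)}=\sum_{B,B'}U_{\sigma B}\,U_{\sigma B'}\det M_{BB'} .
$$

Averaging over $\sigma$ removes the terms with $B\ne B'$:

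$$
\mathbb E\,\frac{\det(\bar A_\sigma M\bar A_\sigma^T)}{\det(\bar A_\sigma\bar A_\sigma^T)}=\frac1N\sum_B\det M_{BB}.
$$

Put $M=I+\tau H$ and differentiate at $\tau=0$. We obtain $\mathbb E\,\mathrm{tr}(Q_\sigma H)=\sum_j\pi_jH_{jj}$ for every $H$, which is (a).

Part (b) follows from $\|e_q\|^2=e^TQ_\sigma e$ and $\|e_p\|^2+\|e_q\|^2=n$. Integrating (5) from $0$ to $\mu$ gives (c). □

If every $m$ columns of $A$ are independent, part (a) reads $\mathbb E\,Q_\sigma=(m/n)I$. This is the mean predicted by the random-subspace assumption of [MTT92, MTY93]. Here it holds for every $\mu$ under a single distribution on problems.

The errors need not be close to their means. Take $m=1$, $A=e^T$, $b=1$ and distinct $c_j$. The $n$ optimal values are the $c_j$. The $n$ central values of $y$ are the roots of $\sum_j\mu/(c_j-y)=1$, and they sum to $\sum_jc_j-n\mu$, in agreement with (c). However, $n-1$ of the dual regions are bounded intervals. For large $\mu$, the one remaining region carries almost all of the total error $n\mu$.

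## 4 Analysis in the two-norm neighborhood

Let $t\ge1$. For each solvable $\sigma$, suppose we are given a starting point in the algorithm's neighborhood with $(x^0)^Ts^0\le2^t$. This point may depend on $\sigma$ in any way. Let $T$ be the number of iterations until $x^Ts\le2^{-t}$. We study two algorithms.

**Algorithm PC** [MTY93]. From a point of $\mathcal N_2(1/4)$, take the longest step with $\gamma=0$ that stays in $\mathcal N_2(1/2)$. Then take a step with $\gamma=\alpha=1$. It is shown in [MTY93] that the second step returns to $\mathcal N_2(1/4)$, and by (2) it leaves $\mu$ unchanged.

**Algorithm M** [MTT92]. Fix $\beta$ and $\epsilon$ in $(0,1/2]$. At a point of $\mathcal N_2(\beta)$, let $\bar\gamma$ be the largest $\gamma\le1$ for which $v^Tp\ge0$ and $v^Tq\ge0$. Use $\gamma=(1-\epsilon)\bar\gamma$, and take the largest $\alpha\le1$ for which the new point is in $\mathcal N_2(\beta)$.

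The quantities $v^Tp$ and $v^Tq$ are affine in $\gamma$, are positive at $\gamma=0$, and sum to $n(1-\gamma)$. So $\bar\gamma>0$, at least one of them vanishes at $\bar\gamma$, and both are positive for $0\le\gamma<\bar\gamma$. By (3), Algorithm M strictly improves both objectives. In [MTT92] it is run with $\epsilon$ of order $1/\sqrt n$.

The progress of both algorithms is controlled by the slower of the two objectives. Define

$$
\rho:=\min\{\|v_p\|,\|v_q\|\},
$$

and let $\hat\rho(\mu)$ be its value on the central path. Theorem 3.1(b) gives

$$
\mathbb E\,\hat\rho(\mu)^2\le r\qquad\text{for every }\mu>0. \tag{7}
$$

**Lemma 4.1.** *An iteration of either algorithm multiplies $\mu$ by at most*

$$
1-\frac{\kappa\epsilon}{(1+\epsilon\rho)^2}.
$$

*For Algorithm PC this holds with $\kappa=1/3$ and every $\epsilon\in(0,1]$. For Algorithm M it holds with $\kappa=\beta/16$ and the algorithm's own $\epsilon$.*

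**Proof:** As in Lemma 4.5 of [MTT92], we measure the smaller of $p$ and $q$ in the 2-norm and the other in the $\infty$-norm. On $\mathcal N_2(1/2)$ we have $\|p+q\|_\infty=\|v-\gamma w\|_\infty\le2$. Therefore

$$
\|p\circ q\|\le a(a+2),\qquad\text{where } a:=\min\{\|p\|,\|q\|\}. \tag{8}
$$

In the first step of Algorithm PC we have $a=\rho$. If $\alpha\le1/(3(1+\rho))$, then

$$
\alpha^2\|p\circ q\|\le 1/9\le(1-\alpha)/4 .
$$

By (2), all such steps stay in $\mathcal N_2(1/2)$. So $\mu$ is multiplied by at most $1-1/(3(1+\rho))$. The claim follows from

$$
\frac{\epsilon}{(1+\epsilon\rho)^2}\le\frac{\epsilon}{1+\epsilon\rho}\le\frac1{1+\rho}. \tag{9}
$$

For Algorithm M, suppose that $v^Tp$ vanishes at $\bar\gamma$; the other case is symmetric. Using $v^T(w-v)=0$, we get

$$
(1-\bar\gamma)\|v_p\|^2=\bar\gamma\,v_p^T(w-v)=-\bar\gamma\,v_q^T(w-v).
$$

Thus the left side is at most $\bar\gamma\rho\eta$. Since $\|v_p\|\ge\rho>0$, it follows that $(1-\bar\gamma)\rho\le\bar\gamma\eta$.

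Now $v-\gamma w=(1-\gamma)v+\gamma(v-w)$ and $1-\gamma=(1-\bar\gamma)+\epsilon\bar\gamma$. Projecting onto the subspace that attains $\rho$ gives

$$
a\le(1-\gamma)\rho+\gamma\eta\le\bar\gamma(2\eta+\epsilon\rho)\le2\bar\gamma(1+\epsilon\rho).
$$

By (8) and $\bar\gamma\le2\gamma$, we have $\|p\circ q\|\le16\gamma(1+\epsilon\rho)^2$. Lemma 2.1 then gives $\alpha\ge\beta/(16(1+\epsilon\rho)^2)$. Finally, $\mu^+\le(1-\alpha\epsilon)\mu$ by (2). □

We cannot apply (7) directly to the iterates, since they lie off the path and their parameters depend on $\sigma$. The next lemma shows that a large $\rho$ at an iterate forces $\hat\rho$ to be large on a whole interval.

**Lemma 4.2.** *If $(x,s)\in\mathcal N_2(1/2)$ and $|\ln(\mu'/\mu)|\le1/(1+\rho)$, then $1+\rho\le3(1+\hat\rho(\mu'))$.*

**Proof:** We first make the usual comparison with the central point $(\hat x,\hat s)$ at the same $\mu$. Let $\hat D$ be its scaling matrix and put $\delta_j:=D_{jj}/\hat D_{jj}$. Then $x_j/\hat x_j=v_j\delta_j$ and $s_j/\hat s_j=v_j/\delta_j$. The relation $(x-\hat x)^T(s-\hat s)=0$ becomes $\sum_jv_j(\delta_j+1/\delta_j)=2n$. Hence

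$$
\sum_jv_j(\delta_j+1/\delta_j-2)=\|v-e\|^2\le\|v\circ v-e\|^2\le1/4 .
$$

Every term is nonnegative and $v_j\ge1/2$, so $\delta_j\in[1/2,2]$. By (1), $\rho\le2\hat\rho(\mu)$. In particular,

$$
\frac1{1+\hat\rho(\mu)}\le\frac2{1+\rho}. \tag{10}
$$

On the central path, (1) reads $\|e_p\|=\min\|\hat S^{-1}s'\|$ and $\|e_q\|=\min\|\hat X^{-1}x'\|$. These minima are over sets that do not depend on $\mu$. Since $e_p+e_q=e$, every derivative in (4) is at most $1+\hat\rho$ in absolute value. Consequently $\ln\hat\rho$ is a Lipschitz function of $\ln\mu$, and almost everywhere

$$
\left|\frac{d\ln\hat\rho}{d\ln\mu}\right|\le1+\hat\rho,\qquad\text{so that}\qquad
\left|\frac{d}{d\ln\mu}\,\frac1{1+\hat\rho}\right|\le1 .
$$

Together with (10), this gives $1/(1+\hat\rho(\mu'))\le3/(1+\rho)$. □

We shall integrate over the interval $\mathcal I:=[2^{-t-2}/n,\ 2^t/n]$. It does not depend on $\sigma$, and $\int_{\mathcal I}d\mu/\mu\le3t$.

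**Theorem 4.1.** *Suppose (6) holds, and each run starts in the algorithm's neighborhood with gap at most $2^t$, where $t\ge1$.*

*(a) Algorithm PC satisfies $\mathbb E\,T\le324\sqrt r\,t$.*

*(b) Algorithm M strictly improves both objectives and satisfies $\mathbb E\,T\le(864/\beta)(1/\epsilon+\epsilon r)\,t$. For constant $\beta$ and $\epsilon=1/(2\sqrt r)$, this is $O(\sqrt r\,t)$.*

**Proof:** Fix $\sigma$. For an iteration $k<T$, let $\mu_k$ and $\rho_k$ be the values at its start, and put

$$
\ell_k:=\frac{\kappa\epsilon}{(1+\epsilon\rho_k)^2},\qquad \mathcal I_k:=(\mu_k\exp(-\ell_k),\ \mu_k].
$$

The intervals $\mathcal I_k$ are disjoint by Lemma 4.1. By (9), $\ell_k\le1/(1+\rho_k)\le1$, so they lie in $\mathcal I$.

On $\mathcal I_k$, Lemma 4.2 gives $\rho_k\le2+3\hat\rho$, and hence $1+\epsilon\rho_k\le3(1+\epsilon\hat\rho)$. Therefore

$$
\int_{\mathcal I_k}\frac{(1+\epsilon\hat\rho)^2}{\epsilon}\,\frac{d\mu}{\mu}\ge\frac\kappa9 .
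$$

Summing over $k$, we obtain

$$
T\le\frac{18}{\kappa}\int_{\mathcal I}\left(\frac1\epsilon+\epsilon\hat\rho(\mu)^2\right)\frac{d\mu}{\mu}.
$$

Averaging and using (7) gives $\mathbb E\,T\le(54/\kappa)(1/\epsilon+\epsilon r)t$. For (a), take $\kappa=1/3$ and $\epsilon=1/\sqrt r$. For (b), take $\kappa=\beta/16$. □

## 5 Analysis in the wide neighborhood

We now consider the usual path-following algorithm with a fixed centering parameter (see [KMY88, MTY93]).

**Algorithm W.** Fix $\beta\in(0,1/4]$ and $\epsilon\in(0,1/10]$. At a point of $\mathcal N_\infty^-(\beta)$, use $\gamma=1-\epsilon$ and take the largest $\alpha\le1$ for which the new point is in $\mathcal N_\infty^-(\beta)$.

Points of this neighborhood can be far from the path, so Lemma 4.2 does not apply. Instead we charge each short step to an improvement in either one objective or the centrality.

We assume $r=m$ and work with the dual error. When $r=n-m$, the same proofs apply with $(s,q,G_D,g_D)$ and $(x,p,G_P,g_P)$ exchanged. Our potential function is

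$$
L:=\epsilon\,G_D/\mu+\eta^2\ \ge0 .
$$

**Lemma 5.1.** *Every $(x,s)\in\mathcal F_0$ satisfies $G_D\le g_D(2\mu)+2\mu\eta^2$.*

**Proof:** Let $(\hat x,\hat s)$ be the central point with parameter $2\mu$, and put $\zeta_j:=\hat s_j/s_j$. The difference $\Delta:=G_D-g_D(2\mu)$ has the two expressions

$$
\Delta=x^T(s-\hat s)=\mu\sum_jv_j^2(1-\zeta_j),\qquad \Delta=\hat x^T(s-\hat s)=2\mu\sum_j(1/\zeta_j-1).
$$

Subtracting the second from twice the first gives

$$
\Delta=2\mu\sum_j\left(v_j^2+1-v_j^2\zeta_j-1/\zeta_j\right)\le2\mu\sum_j(v_j-1)^2\le2\mu\eta^2 . \qquad\square
$$

**Lemma 5.2.** *For an iteration of Algorithm W, put $\bar\alpha:=\alpha/(1-\alpha\epsilon)$. Then*

$$
L^+-L\le\bar\alpha\left(\frac{\epsilon^2g_D(2\mu)}{\mu}-\frac{\eta^2+\|q\|^2}{15}\right).
$$

**Proof:** Put $z:=v-w$ and $h_j:=z_jq_j-q_j^2$. We have

$$
p+q=z+\epsilon w=\epsilon v+\gamma z .
$$

The first form gives $p_jq_j=h_j+\epsilon w_jq_j$. The second, with $p^Tq=0$, gives $\epsilon v^Tq=\epsilon z^Tq-\sum_jh_j$. Since $\mu/\mu^+=1+\bar\alpha\epsilon$, equation (3) yields

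$$
\frac{\epsilon G_D^+}{\mu^+}-\frac{\epsilon G_D}{\mu}=\bar\alpha\Big(\frac{\epsilon^2G_D}{\mu}+\sum_jh_j-\epsilon z^Tq\Big). \tag{11}
$$

To estimate the change in $\eta^2$, let $\phi(\tau):=\tau^2/(1+\tau)$ for $\tau\ge-1/4$, and extend $\phi$ to the left by its tangent line. This function is convex and nonnegative, with $\phi(0)=\phi'(0)=0$. Its derivative lies in $[-7/9,1]$ and has Lipschitz constant $128/27$. Thus

$$
\phi(\tau)\le\max\{\tau,-\tfrac79\tau\},\qquad \phi(\tau)\le\tfrac{64}{27}\tau^2. \tag{12}
$$

Both iterates lie in $\mathcal N_\infty^-(1/4)$, where $\eta^2=\sum_j\phi(v_j^2-1)$ and $w_j^2\le4/3$. With $\lambda:=\bar\alpha\gamma\in(0,1]$, equation (2) reads

$$
(v_j^+)^2-1=(1-\lambda)(v_j^2-1)+\lambda\,\alpha p_jq_j/\gamma .
$$

By convexity, $\alpha\le1$ and (12),

$$
\gamma\,\phi\Big(\frac{\alpha p_jq_j}{\gamma}\Big)\le\frac\gamma2\,\phi\Big(\frac{2h_j}{\gamma}\Big)+\frac\gamma2\,\phi\Big(\frac{2\epsilon w_jq_j}{\gamma}\Big)\le\max\{h_j,-\tfrac79h_j\}+\frac{q_j^2}{14}.
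$$

The last step uses $\frac{128}{27}\cdot\frac43\cdot\frac{\epsilon^2}{\gamma}\le\frac1{14}$. Another use of convexity gives

$$
(\eta^+)^2-\eta^2\le\bar\alpha\Big(-\gamma\eta^2+\sum_j\max\{h_j,-\tfrac79h_j\}+\frac{\|q\|^2}{14}\Big). \tag{13}
$$

Now add (11) and (13). The terms in $h_j$ combine to

$$
\max\{2h_j,\tfrac29h_j\}\le\tfrac6{11}z_j^2-\tfrac16q_j^2,
$$

because $2z_jq_j\le\frac6{11}z_j^2+\frac{11}6q_j^2$ and $z_jq_j\le z_j^2+\frac14q_j^2$. Also, by $\epsilon\le1/10$ and Lemma 5.1,

$$
-\epsilon z^Tq\le\frac{\eta^2}{10}+\frac{\|q\|^2}{40},\qquad \frac{\epsilon^2G_D}{\mu}\le\frac{\epsilon^2g_D(2\mu)}{\mu}+\frac{\eta^2}{50}.
$$

The resulting coefficient of $\eta^2$ is at most $-\frac9{10}+\frac6{11}+\frac1{10}+\frac1{50}$, and that of $\|q\|^2$ is $-\frac16+\frac1{14}+\frac1{40}$. Both are less than $-\frac1{15}$. □

**Theorem 5.1.** *Suppose (6) holds, $0<\beta\le1/4$ and $0<\epsilon\le1/10$. Let each run of Algorithm W start in $\mathcal N_\infty^-(\beta)$ with gap at most $2^t$, where $t\ge1$, and let $\eta_0$ be the initial value of $\eta$. Then*

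$$
\mathbb E\,T\le\frac9\beta\left(\frac t\epsilon+135\,\epsilon rt+10\,\mathbb E\,\eta_0^2\right).
$$

*In particular, let $\beta$ be constant and $\mathbb E\,\eta_0^2=O(1)$, as is the case for starts in $\mathcal N_2(\beta)$. Then $\mathbb E\,T=O(rt)$ for constant $\epsilon$, and $\mathbb E\,T=O(\sqrt r\,t)$ for $\epsilon=1/(10\sqrt r)$.*

**Proof:** Fix $\sigma$ with $T\ge1$. From $p=z+\epsilon w-q$ we get

$$
\|p\circ q\|\le\|q\|(\eta+1+\|q\|)\le2(1+\eta^2+\|q\|^2).
$$

By Lemma 2.1, every iteration therefore satisfies

$$
1\le\frac3\beta\,\alpha_k\left(1+\eta_k^2+\|q^k\|^2\right). \tag{14}
$$

We bound the sum of the right side over any finite initial part of the run. Since $\mu_{k+1}=(1-\alpha_k\epsilon)\mu_k\ge0.9\mu_k$, all parameters that occur lie in $\mathcal I$. Hence $\sum_k\alpha_k\le3t/\epsilon$.

Define

$$
J:=\int_{\mathcal I}g_D(3\mu)\,\frac{d\mu}{\mu^2}.
$$

We have $\bar\alpha_k\epsilon/\mu_k=\int_{\mu_{k+1}}^{\mu_k}d\mu/\mu^2$, and $g_D(2\mu_k)\le g_D(3\mu)$ on this range. So

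$$
\sum_k\bar\alpha_k\epsilon^2g_D(2\mu_k)/\mu_k\le\epsilon J.
$$

Integrating over $[2\mu_0/3,\mu_0]$ shows in the same way that $g_D(2\mu_0)/\mu_0\le2J$. By Lemma 5.1, the initial potential is then at most $2\epsilon J+2\eta_0^2$. Summing Lemma 5.2, and using $L\ge0$ and $\alpha_k\le\bar\alpha_k$, we get

$$
\sum_k\alpha_k\left(\eta_k^2+\|q^k\|^2\right)\le45\,\epsilon J+30\,\eta_0^2 .
$$

With (14), this gives $T\le(9/\beta)(t/\epsilon+15\epsilon J+10\eta_0^2)$. Finally, Theorem 3.1(c) gives $\mathbb E\,J=3r\int_{\mathcal I}d\mu/\mu\le9rt$. □

## 6 Concluding remarks

Our bounds are uniform in the data. They therefore hold, conditioned on solvability, for every distribution of nondegenerate data that is invariant under $(A,b,c)\mapsto(A\Sigma,b,\Sigma c)$. The matrix may be sparse or structured. For example, take an uncapacitated network flow problem on a connected graph with $\nu$ nodes and generic supplies and costs. From a centered start, the average over its solvable sign patterns is $O(\sqrt\nu\,t)$ iterations of Algorithm PC, however many arcs there are.

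Theorem 3.1 also bears on the classical barrier method. Let $f_\mu(y):=-b^Ty/\mu-\sum_j\ln s_j$. When $\mu$ is divided by $K>1$, the Newton steps needed to recenter are usually estimated through

$$
f_{\mu/K}(\hat y(\mu))-f_{\mu/K}(\hat y(\mu/K))=\frac K\mu\big(g_D(\mu)-g_D(\mu/K)\big)-\int_{\mu/K}^{\mu}\|e_q\|^2\,\frac{d\mu'}{\mu'},
$$

where the equality follows from (4). The standard upper bound on this quantity is $n(K-1-\ln K)$. By Theorem 3.1, its mean is exactly $m(K-1-\ln K)$.

As in [MTT92], the starting point is assumed to be given, and the cost of finding it is not counted. Our bounds improve the order of the worst-case ones only when $r$ is small compared with $n$, and we prove no matching lower bound for Algorithm PC. We do not know whether the $O(rt)$ bound of Theorem 5.1 holds for all constants $\beta,\gamma\in(0,1)$, or for the monotone wide-neighborhood algorithm of [MTT92].
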